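# A Short Analysis of Incentivized Exploration with Heterogeneous Users

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen, Frazier and Kempe (2018) studied a principal who pays myopic agents with private linear preferences to explore $N$ bandit arms. They showed that if every arm is the favorite of at least a fraction $p$ of the agents, then expected payments of $O(N^2\mathrm{e}^{2/p})$ suffice for expected regret $O(N\mathrm{e}^{2/p}+LN\log^3 T)$, where $L$ measures the frequency of near-ties.

We give a short, self-contained proof of this theorem for the same algorithm. We charge all payments and all regret to pulls of a least-sampled arm, of which there are at most $N$ per phase. One elementary tail bound then finishes the proof. The argument saves a factor $N$ in the payments. With a different threshold in the algorithm, it also gives regret logarithmic in $T$, and makes both bounds polynomial in $N$ and $1/p$, as Chen, Frazier and Kempe conjectured.

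**Keywords:** Incentivizing Exploration, Multi-Armed Bandits, Social Learning

## 1. Introduction

A review platform learns about a product only when somebody tries it. Its customers choose what looks best to them today, so a product with a few unlucky reviews may never be tried again. In bandit terms, the platform (the *principal*) wants to explore, but the arms are pulled by *agents* who only want to exploit.

The literature offers two remedies. In the models of Kremer et al. (2014) and Mansour et al. (2015), the principal controls what agents learn about past outcomes; Immorlica et al. (2019) extend this approach to agents of different types. In those of Frazier et al. (2014) and Han et al. (2015), outcomes are public and the principal offers money.

Chen, Frazier and Kempe (2018), henceforth CFK, showed that differences in taste make the second remedy cheap. Once the estimates are roughly right, each arm attracts agents on its own. Diversity similarly helps greedy algorithms for contextual bandits (Kannan et al., 2018; Bastani et al., 2021), and Agrawal and Tulabandhula (2020) use payments to simulate it. In those three papers the learner observes the contexts, whereas in CFK the agents' types stay private.

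In CFK's model, arms and agents are vectors, and utility is their inner product. Each pull publishes a noisy copy of the arm's vector. Each agent maximizes estimated utility plus payment. Their main theorem is the following.

**Theorem 1 (CFK)** *Suppose that every arm is best for at least a fraction $p>0$ of the agents, and that $L$ bounds the density of near-ties as in Section 2. Then some policy has expected regret $O(N\mathrm{e}^{2/p}+LN\log^3T)$ at every horizon $T$, and expected total payment $O(N^2\mathrm{e}^{2/p})$. If $L=0$, neither bound depends on $T$.*

We give a simpler proof. The only earlier proof we know of is the original one, which has to control both the random lengths of the algorithm's phases and the estimates at random times within them. Our proof never bounds the length of a phase. Section 3 compares the two arguments and credits the ideas we borrow.

## 2. Preliminaries

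There are $N\ge2$ arms with fixed, unknown vectors $\boldsymbol\mu_i\in\mathbb R^d$. A pull of arm $i$ publicly reveals $\boldsymbol\mu_i+\boldsymbol\zeta$. Conditionally on everything up to and including the choice of the arm, each noise coordinate satisfies $\mathbb E[\mathrm e^{\lambda\zeta^{(j)}}]\le \mathrm e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. This includes CFK's independent sub-Gaussian noise. Every arm starts with one free sample. Let $n_{t,i}\ge1$ be the number of samples of arm $i$ before step $t$, and let $\hat{\boldsymbol\mu}_{t,i}$ be their average.

In step $t=1,2,\dots$, the principal announces payments $c_{t,i}\ge0$. An agent then arrives with a private type $\boldsymbol\theta_t$, drawn independently of the past from a known distribution $f$. The agent pulls an arm $i_t$ maximizing $c_{t,i}+\boldsymbol\theta_t\cdot\hat{\boldsymbol\mu}_{t,i}$. The payment and the regret of the step are

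$$c_t=c_{t,i_t},\qquad r_t=\max_i\boldsymbol\theta_t\cdot(\boldsymbol\mu_i-\boldsymbol\mu_{i_t}).$$

We write $\mathcal F_t$ for the history just before $\boldsymbol\theta_t$ is drawn, including the announcement in step $t$.

The *gap* of a type is the difference between its true utilities for its best and second-best arms. Let $q(z)$ be the probability under $f$ that the gap is at most $z$. We use CFK's three assumptions, except that types may have negative coordinates.

**Assumption 1 (Compact support)** *The support $\Theta$ of $f$ lies in $[-D,D]^d$.*

**Assumption 2 (Every arm is someone's best)** *For each arm, the types for which it is best have probability at least $p>0$.*

**Assumption 3 (Not too many near-ties)** *For some $\hat z>0$ and $L\ge0$, we have $q(z)\le Lz$ on $[0,\hat z]$.*

Exact ties thus have probability zero, and $N\le1/p$. The regret of a single step is at most $R:=\max_{\boldsymbol\theta\in\Theta,i,i'}\boldsymbol\theta\cdot(\boldsymbol\mu_i-\boldsymbol\mu_{i'})$.

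**Roles of parameters:** As in CFK, $O(\cdot)$ treats $\sigma,D,d,\hat z$ and $R$ as constants, and also hides $L$ in terms that do not grow with $T$ (see their footnote 4 and the proof of their Lemma 8). Inequalities (3) and (5) below display every parameter. Logarithms are natural.

## 3. Overview of Results and Discussion

CFK's algorithm is Algorithm 1 below with the schedule $a(s)=\log s$. It does not use $p$, $L$, $\hat z$ or $T$. The next two statements imply their Theorems 2 and 3, and hence Theorem 1.

**Theorem 2** *With $a(s)=\log s$, Algorithm 1 pays $O(N\mathrm e^{2/p})$ in expectation over the infinite horizon.*

**Theorem 3** *With $a(s)=\log s$, Algorithm 1 has expected regret $O(N\mathrm e^{2/p}+LN\log N\log^2T)$ at every horizon $T$. Its expected regret is also $O(N\mathrm e^{2/p}+LN\log^3T)$.*

Four parts of the original proof are no longer needed.

| In CFK | Here |
|---|---|
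| A coupling and a recurrence for phase lengths (their Appendix B) | A count of the pulls of least-sampled arms |
| An iterated-logarithm inequality at stopping times, tuned separately for three uses (their Lemmas 5 and 11) | One application of Ville's inequality |
| A partition of sample paths into envelopes, to control large payments (their Appendix F) | Integration of the tail bound |
| A phase-dependent cutoff between small and large regret (their Section 4.3) | A second moment |

We keep CFK's elementary observations and reprove them: accurate estimates prevent large mistakes and give each arm a share $p/2$ of the agents, each arm is paid for at most once per phase, and a payment is at most $R$ plus the estimation error.

The other tools are also known. Bounding the cost of a step by a multiple of the probability of a useful pull is a device from the analysis of Thompson sampling by Agrawal and Goyal (2013, Lemma 1). That regret is quadratic in the estimation error under a margin condition is familiar from contextual bandits (Goldenshluger and Zeevi, 2013). Lemma 5 is a standard time-uniform Chernoff bound; see Howard et al. (2020). Our contribution is to apply the charging device to the least-sampled arms, which reduces both theorems to the same count.

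## 4. Main Algorithm and Analysis

The *phase* of step $t$ is $s_t=\min_i n_{t,i}$, so $s_t\le t$. Arm $i$ is *lagging* if $n_{t,i}=s_t$. Let

$$\phi_{t,i}=\mathrm{Prob}_{\boldsymbol\theta\sim f}\big[\boldsymbol\theta\cdot\hat{\boldsymbol\mu}_{t,i}>\boldsymbol\theta\cdot\hat{\boldsymbol\mu}_{t,i'}\text{ for all }i'\ne i\big]$$

be the fraction of agents who strictly prefer arm $i$ under the current estimates. A *schedule* is a nondecreasing, concave, unbounded function $a:[1,\infty)\to[0,\infty)$.

> **Algorithm 1** (CFK, with schedule $a$ in place of $\log$). In each step $t$:
>
> - If some lagging arm $i$ has $a(s_t)\,\phi_{t,i}<1$, choose any such arm. Offer $c_{t,i}=\max_{\boldsymbol\theta\in\Theta,i'}\boldsymbol\theta\cdot(\hat{\boldsymbol\mu}_{t,i'}-\hat{\boldsymbol\mu}_{t,i})$ for it, and nothing for the other arms. Call the step *incentivized*.
> - Otherwise, offer nothing. Call the step *myopic*.

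Ties are broken in favor of the incentivized arm, so that arm is always pulled.¹

The analysis tracks one error per step, and its largest value in each phase:

$$\varepsilon_t=2Dd\max_i\|\hat{\boldsymbol\mu}_{t,i}-\boldsymbol\mu_i\|_\infty,\qquad W_s=\sup\{\varepsilon_t: s_t=s\},$$

with $\sup\emptyset=0$. By Assumption 1, every type misjudges the utility difference between any two arms by at most $\varepsilon_t$. We use four constants:

$$\delta=\min\Big(\hat z,\frac p{2L}\Big),\qquad v=8D^2d^2\sigma^2\log(2Nd),\qquad K=\frac v{\delta^2},\qquad s_0=\#\{s\in\mathbb Z_{\ge1}:a(s)<2/p\},$$

where $\delta=\hat z$ if $L=0$. Here $\delta$ is the accuracy we need, and $K$ is roughly the number of phases it takes to reach it. Since $N\le1/p$, the quantity $K=O(p^{-2}\log N)$ is bounded by a polynomial in $1/p$.

¹ In CFK, this holds almost surely by their tie-breaking rule and the continuity of their noise. Their pull counts can also be read as excluding the free sample. On that reading, phase 1 has up to $2N$ pulls of lagging arms, and our bounds at most double.

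### 4.1. General Lemmas

Let $I_t$ be the indicator that a lagging arm is pulled in step $t$. All costs will be charged to these steps through the following count.

**Lemma 4** *For any nondecreasing functions $h_1,h_2,\ldots\ge0$, on every sample path,*

$$\sum_{t\ge1} I_t\,h_{s_t}(\varepsilon_t)\le N\sum_{s\ge1}h_s(W_s).$$

**Proof** Once a lagging arm is pulled, it does not lag again in the same phase. So at most $N$ steps of phase $s$ have $I_t=1$, and each has $\varepsilon_t\le W_s$. ■

To bound $W_s$ we use the inequality of Ville (1939): a nonnegative supermartingale $(M_t)_{t\ge1}$ with $\mathbb E[M_1]\le1$ satisfies $\mathrm{Prob}[\exists t:M_t\ge \mathrm e^u]\le \mathrm e^{-u}$.

**Lemma 5** *For all $s\ge1$ and $x>0$, we have $\mathrm{Prob}[W_s>x]\le3\mathrm e^{-sx^2/v}$. Consequently,*

$$\mathbb E[W_s^2]\le\frac{3v}s\qquad\text{and}\qquad\sum_{s\ge1}\mathrm{Prob}[W_s>x]\le\frac{3v}{x^2}.\tag{1}$$

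**Proof** Put $y=x/(2Dd)$, $\lambda=y/\sigma^2$ and $u=sy^2/(2\sigma^2)$. For an arm $i$, a coordinate $j$ and a sign, let

$$Z_t=\pm\big(\hat\mu^{(j)}_{t,i}-\mu_i^{(j)}\big),\qquad M_t=\exp\big(n_{t,i}(\lambda Z_t-\lambda^2\sigma^2/2)\big).$$

Then $M_t$ is a product of factors $\exp(\pm\lambda\zeta^{(j)}-\lambda^2\sigma^2/2)$, one for each sample of arm $i$. Each factor has conditional mean at most 1, so $(M_t)$ is a nonnegative supermartingale with $\mathbb E[M_1]\le1$.

If $W_s>x$, then for one of the $2Nd$ choices of arm, coordinate and sign, some step has $Z_t>y$ and $n_{t,i}\ge s$. In that step $M_t\ge\mathrm e^u$. Ville's inequality and a union bound give $\mathrm{Prob}[W_s>x]\le2Nd\,\mathrm e^{-u}$. Raising a probability to the power $1/\log(2Nd)\le1$ cannot decrease it, so

$$\mathrm{Prob}[W_s>x]\le(2Nd\,\mathrm e^{-u})^{1/\log(2Nd)}=\mathrm e\cdot\mathrm e^{-sx^2/v}.$$

For (1), use $\mathbb E[W_s^2]=\int_0^\infty\mathrm{Prob}[W_s>\sqrt z]\,\mathrm dz$ and $\sum_{s\ge1}\mathrm e^{-sw}\le1/w$ for $w>0$. ■

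The last lemma describes a step in which the estimates are accurate.

**Lemma 6** *If $\varepsilon_t\le\delta$, then $\phi_{t,i}\ge p/2$ for every arm $i$. If the step is also myopic, then $\mathbb E[r_t\mid\mathcal F_t]\le L\varepsilon_t^2$.*

**Proof** A type whose gap exceeds $\varepsilon_t$ strictly prefers its true best arm under the current estimates. The remaining types have probability $q(\varepsilon_t)\le L\varepsilon_t\le p/2$. With Assumption 2, this gives the first claim. In a myopic step, only those remaining types can incur regret. Each incurs at most $\varepsilon_t$, because the arm it pulls looks at least as good as its best arm. ■

### 4.2. Bounding the Total Payment

**Proof of Theorem 2.** Let $P$ be the number of incentivized steps. Each has $I_t=1$. Each also has $s_t\le s_0$ or $\varepsilon_t>\delta$, since otherwise Lemma 6 gives $a(s_t)\phi_{t,i}\ge1$ for all arms. Lemma 4 with $h_s(x)=\mathbf 1[s\le s_0\text{ or }x>\delta]$, followed by (1), gives

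$$\mathbb E[P]\le N(s_0+3K).\tag{2}$$

An incentivized step costs at most $R+\varepsilon_t\le R+\delta+(\varepsilon_t-\delta)_+$. By Lemma 4 and (1), the expected sum of the terms $(\varepsilon_t-\delta)_+$ over these steps is at most

$$N\sum_{s\ge1}\mathbb E[(W_s-\delta)_+]=N\int_\delta^\infty\sum_{s\ge1}\mathrm{Prob}[W_s>x]\,\mathrm dx\le\frac{3Nv}{\delta}=3NK\delta.$$

Adding $(R+\delta)\,\mathbb E[P]$, we obtain, for every schedule,

$$\mathbb E\Big[\sum_{t\ge1}c_t\Big]\le N(R+2\delta)(s_0+3K).\tag{3}$$

For $a=\log$, we have $s_0\le\mathrm e^{2/p}$. As $\delta\le\hat z$ and $K$ is polynomially bounded in $1/p$, the right side is $O(N\mathrm e^{2/p})$. ■

### 4.3. Bounding the Total Regret

A myopic step need not pull a lagging arm. However, the algorithm allows such a step only when that pull is likely enough, so its regret can be charged to the pull in expectation.

**Proof of Theorem 3.** The incentivized steps contribute expected regret at most $R\,\mathbb E[P]$. Consider a myopic step $t\le T$, and let

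$$\pi_t=\mathbb E[I_t\mid\mathcal F_t],\qquad b=\min(a(T),2/p).$$

Take any lagging arm $i$. Because the step is myopic, $\pi_t\ge\phi_{t,i}$ and $a(s_t)\phi_{t,i}\ge1$. There are two cases.

- If $\varepsilon_t>\delta$, then $\mathbb E[r_t\mid\mathcal F_t]\le R\le\pi_t\,R\,a(s_t)$.
- If $\varepsilon_t\le\delta$, then $\pi_t\ge p/2$ by Lemma 6. Since also $a(T)\pi_t\ge1$, we have $b\pi_t\ge1$. By Lemma 6 again, $\mathbb E[r_t\mid\mathcal F_t]\le L\varepsilon_t^2\le\pi_t\,bL\varepsilon_t^2$.

Define $h_s(x)=R\,a(s)\mathbf 1[x>\delta]+bLx^2$ for $s\le T$, and $h_s=0$ for $s>T$. The history $\mathcal F_t$ determines $s_t$, $\varepsilon_t$ and whether the step is myopic. So in both cases,

$$\mathbb E[r_t\mid\mathcal F_t]\le\pi_t\,h_{s_t}(\varepsilon_t)=\mathbb E[I_t\,h_{s_t}(\varepsilon_t)\mid\mathcal F_t].$$

Take expectations, sum over $t$, and apply Lemmas 4 and 5:

$$\mathbb E\Big[\sum_{t\le T\text{ myopic}}r_t\Big]\le N\sum_{s\le T}\mathbb E[h_s(W_s)]\le3NR\sum_{s\ge1}a(s)\mathrm e^{-s/K}+3vLNb\sum_{s\le T}\frac1s.\tag{4}$$

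The weights $\mathrm e^{-s/K}$ have total $m\le K$. Divided by $m$, they form a geometric distribution with mean $m+1$. Jensen's inequality therefore gives $\sum_s a(s)\mathrm e^{-s/K}\le K\,a(K+1)$. Combining (2) and (4), we obtain, for every schedule,

$$\mathbb E\Big[\sum_{t\le T}r_t\Big]\le NR\big(s_0+3K+3K\,a(K+1)\big)+3vLN\min\Big(a(T),\frac2p\Big)(1+\log T).\tag{5}$$

For $a=\log$, the first term is $O(N\mathrm e^{2/p})$ as before, and the second is $O(LN\log N\log^2T)$. If $T\ge N$, the second term is $O(LN\log^3T)$. If $T<N$, the whole regret is at most $RN$. Both claims follow. ■

### 4.4. Tighter Bounds Without Additional Assumptions

CFK remove the factor $\mathrm e^{2/p}$ when $L=0$ or when a lower bound on $p$ is known. In their Section 5, they conjecture that neither assumption is needed. In (3) and (5), this factor enters only through $s_0$, so a faster schedule proves the conjecture. We take the one that CFK proposed for discrete preferences.

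**Theorem 7** *Under Assumptions 1–3, Algorithm 1 with $a(s)=s$ has expected total payment $O(Np^{-2}\log N)$. At every horizon $T\ge2$, its expected regret is*

$$O\Big(\frac{N\log^2N}{p^4}+\frac{LN\log N}{p}\,\log T\Big).$$

*If $L=0$, the expected payment and the expected regret are both $O(N/p)$.*

**Proof** Substitute $s_0\le2/p$ and $K=O(p^{-2}\log N)$ into (3) and (5). If $L=0$, then $K=O(\log N)$, so $K$ and $K^2$ are both $O(N)$, and hence $O(1/p)$. ■

The growth in $T$ matches the $\Omega(\log T)$ lower bound in CFK's Appendix A. The case $L=0$ recovers their Theorem 9, with a payment bound smaller by a factor $N$.

## 5. Conclusion

The theorem of Chen, Frazier and Kempe rests on three facts. A phase contains at most $N$ pulls of lagging arms, every cost can be charged to such a pull, and the largest error in phase $s$ has a sub-Gaussian tail at scale $\sqrt{v/s}$. The same three facts give polynomial bounds and logarithmic regret for a policy that does not know $p$.

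We have not optimized the powers of $1/p$ in Theorem 7. The proof also relies on Assumption 2, and does not address arms that are nobody's favorite.
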